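# The Exact Approximation Threshold for Square-Root Regret in Group Decision-Making

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a coordinator who repeatedly chooses one plan for $N$ participants and wants to minimize the largest gap between a participant's utility and that participant's best achievable utility. The known $\sqrt n$ regret bound over $n$ rounds assumes that the coordinator's own choices excite every feature direction. We determine what survives without that assumption by measuring regret against $\alpha$ times the optimum. For linear utilities, fixed $N\ge2$ and fixed feature dimension at least $N$, there is a sharp threshold $\alpha_N$. Minimax regret is $\tilde\Theta(n^{2/3})$ for $1\le\alpha<\alpha_N$ and $\tilde\Theta(\sqrt n)$ for $\alpha\ge\alpha_N$. We prove
$$\alpha_2=\frac{5+4\sqrt2}{7},\qquad 2-\frac1{B_N}\le\alpha_N\le2-\frac1{B_N+1},\qquad B_N:=\binom N{\lfloor N/2\rfloor}.$$
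Low rank improves on the factor 2 only by an exponentially small amount. With preference rank $r\ge2$ and $N\ge2(r-1)$, the factor $2-2^{-r-2}$ admits $\tilde O(\sqrt n)$ regret, while every factor below $2-2^{-r+1}$ forces $\Omega(n^{2/3})$, even when the representation is known.

## 1 Introduction

A compromise is often judged by how much each participant gives up. Measuring this requires knowing what the participant's favorite plan is worth, and a fair coordinator may have good reason never to try that plan.

Anonymous (2027) formalize this objective as *minimax divergence* in a multi-episode bandit with low-rank preferences. For an idealized LCB-minimax coordinator, they bound regret by $\tilde O(\sqrt n)$ plus a misspecification term. The bound is conditional on two properties of the coordinator's trajectory: excitation of the played features, their (A3)(i), and contraction of alternating minimization, their (A4)(ii). They note that LCB selection does not guarantee the first.

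We ask how good a guarantee can be at the $\sqrt n$ rate when no trajectory conditions are allowed. The answer is a constant factor, given by the value of a zero-sum game. One player picks a compromise. The other decides how much each participant's untried favorite is worth.

Our results are as follows.

- *A sharp threshold.* For linear utilities in dimension at least $N$, the minimax regret exponent drops from $2/3$ to $1/2$ exactly at $\alpha_N$ (Corollary 4). The lower bound holds for every coordinator, with a known probe and diverse participants (Theorem 2).
- *A coordinator that attains it.* Algorithm 1 achieves the critical factor itself, with no excitation, diversity, warm-start or contraction assumption (Theorem 1). A simpler variant of LCB-minimax achieves the factor 2. Both enumerate the plans.
- *The value of the threshold.* We compute $\alpha_2$ exactly and determine $2-\alpha_N$ up to a factor $1+1/B_N$ (Theorem 3). For rank $r\ge2$ and $N\ge2(r-1)$, the best factor at the $\sqrt n$ rate is $2-\Theta(2^{-r})$ (Theorems 1 and 2).

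## 2 Related Work

Minimizing the largest distance to an ideal point goes back to Yu (1973). The closest work to ours is Anonymous (2027), whose protocol and separate-bound confidence construction we use. Other fair bandit models optimize Nash welfare (Zhang et al., 2024), guarantee each agent a fraction of its best reward (Manupriya et al., 2025), or minimize the worst regret among groups that choose their own arms (Blanchard & Goyal, 2025). These works fix a benchmark and bound regret against it. We identify which multiples of the benchmark are attainable at the $\sqrt n$ rate.

In partial monitoring, regret of order $n^{2/3}$ arises when good actions can be compared only by playing bad ones (Bartók et al., 2014; Kirschner et al., 2020). We borrow this mechanism, along with the matching forced-exploration bound. Our contribution is the exact range of $\alpha$ over which the obstruction persists. Solving a game in each round to balance loss against information is related to the approach of Foster et al. (2021).

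Regret against a multiple of the optimum usually reflects a computational limit (Kakade et al., 2009). Here the limit is statistical, as it is for optimal approximation factors in density estimation (Bousquet et al., 2019).

To evaluate the game we use the probabilistic Sperner inequality (Shearer & Kleitman, 1979; Alon et al., 2018). For low rank we use an averaged form of the volume argument of Danzer & Grünbaum (1962). Lakos (2024) studies the related problem of average distances in a normed ball, including the example of the cube. Our game differs in that its payoff is one-sided and its points have different scales.

## 3 Methods: Coordination Without Excitation

### 3.1 Setting

There are $E$ episodes of $T$ rounds, and $n=ET$. Episode $e$ presents a finite plan set $\mathcal X^{(e)}$, which may depend on the past. Each plan has a known feature vector $h(x)\in\mathbb R^k$. After choosing $x_t$, the coordinator observes $U_i(x_t)$ plus noise of scale $\sigma$ for every participant $i$.

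Utilities satisfy $|U_i(x)-\theta_i^\top h(x)|\le\varepsilon$, where $\|\theta_i\|_2\le S$ and $\|h(x)\|_2\le H$. We call this model (M1). Condition (M2) adds that the $\theta_i$ span at most $r$ dimensions. Appendix B.1 states both formally and derives them from the source model with $k=k_h$.

Define
$$U_i^{\max}:=\max_{z\in\mathcal X^{(e)}}U_i(z),\qquad \Phi_e(x):=\max_i\,[U_i^{\max}-U_i(x)],\qquad \Phi_e^\star:=\min_x\Phi_e(x).$$
The *$\alpha$-regret* is
$$R_\alpha:=\mathbb E\sum_{t=1}^n\big[\Phi_{e_t}(x_t)-\alpha\,\Phi_{e_t}^\star\big].$$
At $\alpha=1$ this is the expected pseudoregret of Anonymous (2027).

**The compromise game.** For $u,v\in\mathbb R^N$, write $\|v\|:=\max_i|v_i|$ and $\operatorname{gap}(u,v):=\max_i(u_i-v_i)$. For a finite nonempty $V\subset\mathbb R_{\ge0}^N\setminus\{0\}$, let
$$\operatorname{val}(V):=\min_p\max_{v\in V}\frac{\mathbb E_{u\sim p}\operatorname{gap}(u,v)}{\|v\|},\qquad \alpha_N:=1+\sup_V\operatorname{val}(V),\tag{1}$$
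where $p$ ranges over distributions on $V$.

To interpret (1), regard each $u\in V$ as the vector of apparent divergences of one plan. Suppose that untried plans raise participant $i$'s ideal utility by $\|v\|-v_i$. Then plan $v$ still has worst divergence $\|v\|$, while plan $u$ has $\|v\|+\operatorname{gap}(u,v)$.

### 3.2 Coordinator

The coordinator runs ridge regression for each participant, using the common matrix $G_t=H^2I+\sum_{s<t}h(x_s)h(x_s)^\top$. Let $\hat U_i(x)$ be the resulting prediction at round $t$. Set
$$\ell:=\log(1+n),\qquad \beta:=\sigma\sqrt{k\ell+2\log(Nn)}+SH+\varepsilon\sqrt n,\qquad w(x):=\beta\|h(x)\|_{G_t^{-1}}+\varepsilon.$$
The lower bounds on the ideal utilities and the apparent divergences are
$$L_i:=\max_z\,[\hat U_i(z)-w(z)],\qquad d_i(x):=L_i-\hat U_i(x)+w(x)\ \ge 0.$$

> **Algorithm 1** Hedged minimax coordinator, with parameter $\kappa\ge6$
>
> In each round:
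> 1. Compute $w(x)$ and $d(x)$ for all current plans. Call $x$ *unresolved* if $\|d(x)\|\le\kappa\,w(x)$.
> 2. If some plan is unresolved, play an unresolved plan of largest width $w$.
> 3. Otherwise set $v(x):=(d(x)-6w(x)\mathbf 1)_+$ and $V_t:=\{v(x)\}_x$. Draw $u$ from an optimal $p$ for $V_t$ in (1), and play a plan with $v(x)=u$.
> 4. Observe the feedback and update the regressions.

Our upper bounds are stated in terms of
$$\Gamma_n:=\beta\sqrt{2nk\ell}+\varepsilon n=\tilde O\big(\sigma k\sqrt n+SH\sqrt{kn}+\varepsilon\sqrt k\,n\big).$$

**Theorem 1 (Attainable factors).** *Assume (M1) and $N\ge2$.*

*(a) Algorithm 1 with $\kappa=6$ has $R_{\alpha_N}\le8\Gamma_n+2(SH+\varepsilon)$.*

*(b) If (M2) also holds, Algorithm 1 with $\kappa=6+144r$ has $R_{2-2^{-r-2}}\le152\,r\,\Gamma_n+2(SH+\varepsilon)$.*

*(c) The rule $x_t\in\arg\min_x\max_i[L_i-\hat U_i(x)-3w(x)]$ has $R_2\le4\Gamma_n+2(SH+\varepsilon)$.*

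The rule in (c) is separate-bound LCB-minimax, run on per-participant ridge estimates with the optimistic radius tripled.

**Theorem 2 (Unattainable factors).** *Fix $\sigma>0$, and suppose that either*

*(a) $r=N\ge2$ and $1\le\alpha<\alpha_N$, or*

*(b) $r\ge2$, $N\ge2(r-1)$ and $1\le\alpha<2-2^{-r+1}$.*

*Then there is $c>0$ such that, whenever $n=ET$ is large enough, every coordinator has $R_\alpha\ge cn^{2/3}$ on some instance with $k=r$, $\varepsilon=0$ and Gaussian noise. The instance has the known probe $W^\star=I_r$. It satisfies conditions (A1), (A2), (A3)(ii), (A4)(i) and (A5) of Anonymous (2027) with constants independent of $n$.*

**Theorem 3 (Value of the threshold).** *We have $\alpha_2=(5+4\sqrt2)/7$. For all $N\ge2$,*
$$2-\frac1{B_N}\le\alpha_N\le2-\frac1{B_N+1}.$$

**Corollary 4 (Dichotomy).** *Fix $N\ge2$, $k\ge N$, $S,H,\sigma>0$ and $\alpha\ge1$. Over instances of (M1) with $\varepsilon=0$, the minimax $\alpha$-regret is $\tilde\Theta(n^{2/3})$ if $\alpha<\alpha_N$ and $\tilde\Theta(\sqrt n)$ if $\alpha\ge\alpha_N$. This holds for every split $n=ET$.*

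All proofs are in Appendix B.2.

## 4 Hard Instances

### 4.1 Two participants

The lower bounds use two kinds of options. A *compromise* costs every participant $O(\rho)$. A *partisan* option is ideal for one participant and costs another at least 1. Learning a partisan option's utility to accuracy $\rho$ costs about $\rho^{-2}$. When $\rho\ll n^{-1/3}$, this exceeds the $O(n\rho)$ that the knowledge could save.

Table 1 shows the extremal instance for two participants. Give its three scenarios the probabilities $3-2\sqrt2$, $\sqrt2-1$ and $\sqrt2-1$. The average optimum is then $3-\sqrt2$, while every column averages $1+\sqrt2$. The ratio is $(5+4\sqrt2)/7$.

**Table 1:** Worst divergence in units of $\rho$, with $M=1+1/\sqrt2$. Columns are compromises, labeled by their apparent divergences. Optima are in bold.

| Hidden increase in the ideal utilities | $(1,1)$ | $(M,0)$ | $(0,M)$ |
|---|---|---|---|
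| $(0,0)$ | $\mathbf 1$ | $M$ | $M$ |
| $(0,M)$ | $1+M$ | $\mathbf M$ | $2M$ |
| $(M,0)$ | $1+M$ | $2M$ | $\mathbf M$ |

### 4.2 Larger groups and low rank

Suppose $V$ consists of $m\ge2$ pairwise incomparable 0/1 vectors. Then $\operatorname{gap}(u,v)=\mathbb 1\{u\ne v\}$, so
$$\operatorname{val}(V)=1-1/m.\tag{2}$$
One compromise is optimal and all the others cost twice as much.

The middle layer of the Boolean lattice gives $m=B_N$. In rank $r$, a group that disagrees on $r-1$ binary issues gives $m=2^{r-1}$, and the remaining dimension holds the partisan options. Table 2 lists the resulting values.

**Table 2:** The best factor compatible with $\tilde O(\sqrt n)$ regret when $\varepsilon=0$. The last row uses the group size and rank of the source's simulator.

| Group | At least | At most |
|---|---|---|
| $N=r=2$ | $1.5224\ldots$ | $1.5224\ldots$ |
| $N=r=3$ | $5/3$ | $7/4$ |
| $N=r=4$ | $11/6$ | $13/7$ |
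| $N=r=6$ | $39/20$ | $41/21$ |
| $N=20,\ r=4$ | $15/8$ | $127/64$ |

## 5 Conclusions

The trajectory conditions of Anonymous (2027) can be removed while keeping the $\sqrt n$ rate, but only by weakening the benchmark. Without a rank restriction, the necessary and sufficient factor is $\alpha_N$. No factor below 2 works uniformly over group sizes and ranks, and a small change to LCB-minimax attains 2.

These are minimax statements. The hard instances have $\Phi_e^\star=O(n^{-1/3})$. If $\varepsilon=0$ and the optima stay bounded away from zero, forced exploration makes the approximation ratio tend to 1. We do not claim optimal dependence on $k$, or running time polynomial in the number of decisions. We leave open the exact value of $\alpha_N$ for $N\ge3$, and the factor 8 between our two rank-$r$ bounds on the distance from 2.

## A Notation Glossary

| Symbol | Meaning |
|---|---|
| $N,\ k,\ r,\ n$ | participants, feature dimension, rank, total rounds |
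| $S,\ H,\ \sigma,\ \varepsilon$ | parameter bound, feature bound, noise scale, misspecification |
| $\lVert\cdot\rVert,\ \lVert\cdot\rVert_2$ | maximum norm, Euclidean norm |
| $\operatorname{gap},\ \operatorname{val},\ \alpha_N$ | the game and threshold in (1) |
| $w(x),\ d(x),\ v(x)$ | width, apparent divergences, and their shifted positive part |
| $\Gamma_n$ | bound on the sum of played widths |

## B Theory: Assumptions and Proofs

### B.1 Formal Assumptions

**(M1)** *Approximately linear utilities.* There are fixed $\theta_1,\dots,\theta_N\in\mathbb R^k$ with $\|\theta_i\|_2\le S$. Every plan in every episode satisfies $\|h(x)\|_2\le H$ and $|U_i(x)-\theta_i^\top h(x)|\le\varepsilon$. Given the past and the chosen plan, each participant's noise is centered and $\sigma$-sub-Gaussian.

**(M2)** *Low rank.* The matrix $\Theta$ with rows $\theta_i^\top$ has rank at most $r$, where $r\ge1$.

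The source's conditions (A1), (A2) and (A5) imply both. Let $P$ be its top-$k_h$ eigenbasis, which its idealized coordinator also uses. Take $h(x)=P^\top H^{(e)}(x)$ and $\theta_i=P^\top W^{\star\top}\phi_i$. Our $\varepsilon$ is then its bilinear residual plus $SH\varepsilon_h$.

Besides the minimax theorem and Pinsker's inequality, we use two published results.

**Fact A** (Abbasi-Yadkori et al., 2011, Theorem 1 and Lemmas 10–11). Let $h_s\in\mathbb R^k$ be predictable with $\|h_s\|_2\le H$. Let $\eta_s$ be conditionally centered and $\sigma$-sub-Gaussian, and let $G_t=H^2I+\sum_{s<t}h_sh_s^\top$. With probability at least $1-\delta$, for all $t\le n$,
$$\Big\|\sum_{s<t}h_s\eta_s\Big\|_{G_t^{-1}}^2\le\sigma^2\big(k\ell+2\log(1/\delta)\big).$$
Moreover, $\sum_{t\le n}\|h_t\|^2_{G_t^{-1}}\le2k\ell$ always holds.

**Fact B** (Shearer & Kleitman, 1979; Alon et al., 2018, Theorem 1.1). If $N\ge2$ and $I,I'$ are independent, identically distributed subsets of $[N]$, then $\Pr(I\subseteq I')\ge1/B_N$.

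### B.2 Detailed Proofs

**Dual form of the game.** Apply the minimax theorem to (1). Write the maximizer's strategy $q$ in terms of the distribution $\mu(v)\propto q(v)/\|v\|$. This gives
$$\operatorname{val}(V)=\max_\mu\min_{u\in V}\frac{\mathbb E_{v\sim\mu}\operatorname{gap}(u,v)}{\mathbb E_{v\sim\mu}\|v\|}.\tag{3}$$
The value is invariant under positive scaling of $V$. Since $\operatorname{gap}(u,v)\le\|u\|$, playing an element of least norm shows that $\operatorname{val}(V)\le1$.

For the next two lemmas, write $\operatorname{val}(V)=1-\gamma$. Take an optimal $\mu$ in (3), and scale $V$ so that $\mathbb E_\mu\|v\|=1$. Every $u\in V$ then has $\mathbb E_v\operatorname{gap}(u,v)\ge1-\gamma$. Consequently,
$$\|u\|\ge1-\gamma\ \text{ for all }u\in V,\qquad \gamma\ge\mathbb E\big[\|u\|-\operatorname{gap}(u,v)\big].\tag{4}$$
In the expectation, $u,v\sim\mu$ are independent and the integrand is nonnegative.

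**Lemma 1 (Any group size).** *For $N\ge2$, $\operatorname{val}(V)\le1-1/(B_N+1)$.*

*Proof.* We may assume $\gamma<1$. Let $I_\tau(u):=\{i:u_i>\tau\}$. If $\operatorname{gap}(u,v)=u_i-v_i>0$, then $I_\tau(u)\not\subseteq I_\tau(v)$ for all $\tau\in[v_i,u_i)$. Hence
$$\|u\|-\operatorname{gap}(u,v)\ge\int_0^{\|u\|}\mathbb 1\{I_\tau(u)\subseteq I_\tau(v)\}\,d\tau.$$
This also holds when the gap is nonpositive. By (4) and Fact B,
$$\gamma\ge\int_0^{1-\gamma}\Pr\big(I_\tau(u)\subseteq I_\tau(v)\big)\,d\tau\ge\frac{1-\gamma}{B_N}.$$
Rearranging proves the claim. ∎

**Lemma 2 (Approximately low rank).** *Suppose an affine subspace of dimension at most $r$ contains, for each $v\in V$, a point $\tilde v$ with $\|\tilde v-v\|\le\|v\|/(24r)$. Then $\operatorname{val}(V)\le1-2^{-r-2}$.*

*Proof.* The hypothesis is scale invariant, so we may use (4). Suppose for contradiction that $\gamma<2^{-r-2}$.

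*Restriction to one scale.* Let $V':=\{v\in V:\|v\|\le1-\gamma+\frac1{2r}\}$. The variable $\|v\|-(1-\gamma)$ is nonnegative with mean $\gamma$. Markov's inequality gives $\mu(V')\ge1-2r\gamma\ge\frac34$. On $V'$ we have $\|v\|\le\frac32$, and therefore $\|\tilde v-v\|\le\frac1{16r}$.

Put $s:=1-\gamma-\frac1{8r}\ge\frac34$. For $u,v\in V'$, we have $\|u\|\ge 1-\gamma$ and $\operatorname{gap}(u,v)\le\|\tilde u-\tilde v\|+\frac1{8r}$. Thus
$$\|u\|-\operatorname{gap}(u,v)\ge\big(s-\|\tilde u-\tilde v\|\big)_+.\tag{5}$$

Let $C:=\operatorname{conv}\{\tilde v:v\in V'\}$. The elements of $V'$ are nonnegative, so the diameter of $C$ in the maximum norm is at most
$$1-\gamma+\tfrac1{2r}+\tfrac1{8r}=s+\tfrac3{4r}\le s\,(1+\tfrac1r).$$
Hence $C':=\frac r{r+1}C$ has diameter at most $s$. Let $m:=\dim C\le r$, and let $|\cdot|$ denote $m$-dimensional volume (counting measure if $m=0$).

*Translates overlap on average.* Draw $u,v$ independently from $\mu$ conditioned on $V'$. Every translate $\tilde v+C'$ lies in $C+C'=(2+\frac1r)C'$. The function $f(y):=\Pr(y\in\tilde v+C')$ is supported there and has integral $|C'|$. By Cauchy–Schwarz,
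$$\mathbb E\big|(\tilde u+C')\cap(\tilde v+C')\big|=\int f^2\ge(2+\tfrac1r)^{-m}|C'|\ge e^{-1/2}\,2^{-r}\,|C'|.$$

*Overlap forces closeness.* Let $z=\tilde u-\tilde v\ne0$. A line parallel to $z$ meets $C'$ in a segment of some length $\lambda\le s$, measured in the maximum norm. It meets $C'\cap(C'+z)$ in a segment of length $(\lambda-\|z\|)_+\le\lambda(1-\|z\|/s)_+$. Integrating over these lines gives
$$|C'\cap(C'+z)|\le(1-\|z\|/s)_+\,|C'|,$$
which is also true for $z=0$.

The last two displays give $\mathbb E(s-\|\tilde u-\tilde v\|)_+\ge s\,e^{-1/2}2^{-r}$. By (4) and (5),
$$\gamma\ge\mu(V')^2\,s\,e^{-1/2}\,2^{-r}\ge\tfrac{27}{64}\,e^{-1/2}\,2^{-r}>0.255\cdot2^{-r},$$
a contradiction. ∎

**Lemma 3 (Two participants).** *For $N=2$, $\operatorname{val}(V)\le g:=(4\sqrt2-2)/7$.*

*Proof.* *Reduction.* Scale $V$ so that its least norm is 1. Let $V_0$ be its set of coordinatewise minimal elements, and let $o:=(1,1)$. Some element of $V_0$ has norm 1 and so lies below $o$.

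It suffices to prove the bound for $V_1:=V_0\cup\{o\}$. Indeed, mass placed on $o$ can be moved to that element without increasing any gap. Also, if $\mathbb E_p\operatorname{gap}(u,v)\le g\|v\|$ holds for $v$, it holds for every $v'\ge v$.

By minimality, every element of $V_1$ has one coordinate at least 1 and the other at most 1. So $V_1$ is a monotone path with two branches leaving $o$. Write the branch with first coordinate at least 1 and second at most 1 as $o=v^0,v^1,\dots,v^m$, where
$$v^j-v^{j-1}=(s_j,-y_j),\qquad s_j,y_j\ge0,\qquad \sum_jy_j\le1.$$
The other branch is described in the same way with the coordinates exchanged.

*Costs along the path.* Fix any distribution $\mu$ on $V_1$. Let $q_j:=\mu\{v^j,\dots,v^m\}$ and $c(u):=\mathbb E_\mu\operatorname{gap}(u,v)$. Write $\sum^*$ for a sum over both branches.

Moving $u$ from $v^{j-1}$ to $v^j$ lowers its gap to each of $v^j,\dots,v^m$ by $y_j$. It raises its gap to every other point by $s_j$. Therefore
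$$c(v^j)-c(v^{j-1})=(1-q_j)s_j-q_jy_j.$$
Summing increments along the branches also gives
$$c(o)=\sum\nolimits^*q_jy_j,\qquad \mathbb E_\mu\|v\|=1+\sum\nolimits^*q_js_j.$$

*A response to $\mu$.* Let $f(q):=(1-\frac g{2q})_+$, with $f(0)=0$. This nondecreasing function has three properties.

1. If $q+q'\le1$, then $f(q)+f(q')\le1$. This is immediate if either term vanishes. Otherwise the sum is $2-\frac g2(\frac1q+\frac1{q'})\le2-2g<1$.
2. We have $q(1-f(q))=\min(q,g/2)\le g/2$.
3. We have $(1-q)f(q)\le gq$. When $f(q)>0$, this is equivalent to $2(1+g)q^2-(2+g)q+g\ge0$. The discriminant of this quadratic is $4-4g-7g^2=0$.

By property 1 and monotonicity, there is a distribution $p$ with $p\{v^j,\dots,v^m\}=f(q_j)$ on both branches and the remaining mass on $o$. Properties 2 and 3 give
$$\mathbb E_p\,c(u)=\sum\nolimits^*\big[q_j(1-f(q_j))\,y_j+(1-q_j)f(q_j)\,s_j\big]\le g+g\sum\nolimits^*q_js_j=g\,\mathbb E_\mu\|v\|.$$
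Since $\mu$ was arbitrary, (3) proves the lemma. ∎

**Proof of Theorem 3.** Lemmas 1 and 3 give the upper bounds. Equation (2), applied to the indicators of the $\lfloor N/2\rfloor$-subsets, gives $\alpha_N\ge2-1/B_N$.

For $N=2$, take $V=\{(1,1),(M,0),(0,M)\}$ with $M=1+1/\sqrt2$. Let $\mu=(1-2q,q,q)$ with $q=\sqrt2-1$. The point $(1,1)$ has expected gap $2q$. Each other point has expected gap $qM+(1-2q)(M-1)=2q$. Since $\mathbb E_\mu\|v\|=3-\sqrt2$, equation (3) gives
$$\operatorname{val}(V)\ge\frac{2q}{3-\sqrt2}=\frac{4\sqrt2-2}7.\qquad∎$$

We now analyze the coordinator. Call a round *valid* if $|\hat U_i(x)-\theta_i^\top h(x)|\le w(x)-\varepsilon$ for all participants and current plans. In a valid round, $|\hat U_i(x)-U_i(x)|\le w(x)$.

**Lemma 4 (One round).** *Consider a valid round. Let $g\ge\frac12$, and suppose that $\operatorname{val}(V_t)\le g$ if Step 3 is reached. Then Algorithm 1 satisfies*
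$$\mathbb E\,\Phi(x_t)\le(1+g)\Phi^\star+(\kappa+2)\,\mathbb E\,w(x_t),$$
*where the expectation is over that round's draw. The rule of Theorem 1(c) satisfies $\Phi(x_t)\le2\Phi^\star+4w(x_t)$.*

*Proof.* Let $x^\star$ be optimal and put $w^\star:=w(x^\star)$. For every $x$ and $i$,
$$U_i^{\max}-U_i(x)\le\Phi^\star+U_i(x^\star)-U_i(x)\le\Phi^\star+d_i(x)-d_i(x^\star)+2w^\star.$$
Also, $L_i\le U_i^{\max}$ and $\hat U_i(x^\star)-w^\star\ge U_i(x^\star)-2w^\star$. Hence
$$\Phi(x)\le\Phi^\star+\operatorname{gap}\big(d(x),d(x^\star)\big)+2w^\star,\qquad \|d(x^\star)\|\le\Phi^\star+2w^\star.\tag{6}$$

*Step 2.* Since $d(x^\star)\ge0$ and $x_t$ is unresolved, $\Phi(x_t)\le\Phi^\star+\kappa w(x_t)+2w^\star$. If $x^\star$ is unresolved, then $w^\star\le w(x_t)$. Otherwise $6w^\star\le\|d(x^\star)\|\le\Phi^\star+2w^\star$, so $2w^\star\le\Phi^\star/2\le g\Phi^\star$. The claim follows in both cases.

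*Step 3.* Every plan has $\|v(x)\|=\|d(x)\|-6w(x)>0$, so the game is defined. By (6), $\|v(x^\star)\|\le\Phi^\star-4w^\star$. Coordinatewise, $v(x)\le d(x)\le v(x)+6w(x)\mathbf 1$. Therefore
$$\mathbb E\,\Phi(x_t)\le\Phi^\star+g\|v(x^\star)\|+2w^\star+6\,\mathbb Ew(x_t)\le(1+g)\Phi^\star+(2-4g)w^\star+6\,\mathbb Ew(x_t).$$
The term in $w^\star$ is nonpositive.

*The rule in (c).* This rule minimizes $\|d(x)\|-4w(x)$. Comparing with $x^\star$ gives $\|d(x_t)\|\le\Phi^\star-2w^\star+4w(x_t)$. Substitute this into the first inequality of (6), bounding the gap by $\|d(x_t)\|$. ∎

**Proof of Theorem 1.** In the $G_t$-norm, the ridge error of participant $i$ is at most the sum of three terms.

- The noise term is at most $\sigma\sqrt{k\ell+2\log(Nn)}$ for all $i$ and $t$, with probability at least $1-1/n$. This is Fact A with a union bound.
- The regularization term is at most $SH$.
- The misspecification term is $\|Z\nu\|_{G_t^{-1}}$, where $Z$ has the played features as columns and $\nu$ lists the residuals. It is at most $\|\nu\|_2\le\varepsilon\sqrt n$, because $Z^\top(H^2I+ZZ^\top)^{-1}Z\preceq I$.

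So each round is valid with probability at least $1-1/n$, and validity is determined before that round's draw. Since $\Phi\le2(SH+\varepsilon)$, invalid rounds contribute at most $2(SH+\varepsilon)$ in total expectation. Fact A and Cauchy–Schwarz give $\sum_tw(x_t)\le\Gamma_n$ on every trajectory.

Summing Lemma 4 proves (c). It also proves (a), on taking $g=\alpha_N-1\ge\frac12$.

For (b), consider a valid round that reaches Step 3. The points $\tilde v(x):=L-\Theta h(x)$ lie in an affine subspace of dimension at most $r$. Every coordinate of $d(x)-\tilde v(x)$ lies in $[0,2w(x)]$, and every coordinate of $v(x)-d(x)$ lies in $[-6w(x),0]$. Since $\|v(x)\|>(\kappa-6)w(x)=144r\,w(x)$,
$$\|v(x)-\tilde v(x)\|\le6w(x)\le\|v(x)\|/(24r).$$
By Lemma 2, we may take $g=1-2^{-r-2}$ in Lemma 4. Finally, $\kappa+2\le152r$. ∎

**From games to instances.** Let $V\subset[0,1]^N\setminus\{0\}$ be finite and let $r\ge2$. A *realization* of $V$ in $\mathbb R^r$ consists of vectors $\phi_i,b_i$ for $i\in[N]$ and $a_u$ for $u\in V$, such that:

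- (i) $\phi_i^\top a_u=-u_i$;
- (ii) $\phi_i^\top b_i=0$, and $\phi_i^\top b_j\le-1$ whenever $b_j\ne b_i$;
- (iii) $\|b_i\|_2\ge1$, and $|b_i^\top y|\le\|b_i\|_2^2$ for every $y$ among the $a_u$ and $b_j$;
- (iv) the $\phi_i$ span $\mathbb R^r$, and so do the $b_i$.

Given $\rho\in(0,1)$ and $v\in V$, define the instance $\mathcal I_v$ as follows. Every episode has one decision. Its options are the *compromises*, with features $\rho a_u$, and the *partisan options*, with features $b_j$. Utilities are exactly linear, with
$$\theta_i:=\phi_i+\rho z_i\,\frac{b_i}{\|b_i\|_2^2},\qquad z_i:=\|v\|-v_i\in[0,1].$$
The noise variables are independent $\mathcal N(0,\sigma^2)$. The features do not depend on $v$.

**Lemma 5 (Indistinguishability).** *Suppose $V$ has a realization and $1\le\alpha<1+\operatorname{val}(V)$. Let $\mu$ be optimal in (3), and put $\Delta:=(1+\operatorname{val}(V)-\alpha)\,\mathbb E_\mu\|v\|\in(0,1]$. If*
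$$0<\rho\le\min\Big\{\frac\Delta{12},\ \frac16\Big(\frac{\Delta^2\sigma^2}{Nn}\Big)^{1/3}\Big\},$$
*then every coordinator has $R_\alpha\ge\Delta\rho n/2$ on some $\mathcal I_v$.*

*Proof.* *Divergences.* By (i)–(iii), in $\mathcal I_v$,
$$U_i(b_i)=\rho z_i,\qquad U_i(b_j)\le-1+\rho z_i\ \text{ if }b_j\ne b_i,\qquad |U_i(\rho a_u)+\rho u_i|\le\rho^2z_i.$$
Thus $U_i^{\max}=\rho z_i$. By (iv), the $b_j$ are not all equal. It follows that
$$\Phi(b_j)\ge1,\qquad \big|\Phi(\rho a_u)-\rho\big(\|v\|+\operatorname{gap}(u,v)\big)\big|\le\rho^2,\qquad \Phi^\star\le\rho\|v\|+\rho^2.$$
Since $\alpha<2$, we also have $\alpha\Phi^\star\le4\rho$.

Define scores in $[-2,1]$ by
$$y_v(\rho a_u):=\operatorname{gap}(u,v)-(\alpha-1)\|v\|,\qquad y_v(b_j):=1.$$
Every option $x$ satisfies
$$\Phi(x)-\alpha\Phi^\star\ge\rho\,y_v(x)-3\rho^2,\qquad \mathbb E_{v\sim\mu}\,y_v(x)\ge\Delta.\tag{7}$$
For compromises, these follow from the divergence bounds above and from (3). For partisan options, they follow from $1-4\rho\ge\rho$ and $\Delta\le1$.

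*Stopping.* Stop the transcript when the coordinator selects a partisan option for the $\lceil5\rho n\rceil$-th time, before it sees the feedback. Let $Z_v:=\rho n$ if this happens within the $n$ rounds, and $Z_v:=\rho\sum_ty_v(x_t)$ otherwise. Then $Z_v$ is a function of the stopped transcript, with values in $[-2\rho n,\rho n]$.

If stopping occurs, the realized $\alpha$-regret of the full run is at least $5\rho n-4\rho n=\rho n$. Together with (7), this shows that the realized $\alpha$-regret on $\mathcal I_v$ is always at least $Z_v-3\rho^2n$. Moreover, $\sum_v\mu(v)Z_v\ge\Delta\rho n$ for every transcript.

*Change of measure.* Let $P_v$ be the law of the stopped transcript under $\mathcal I_v$. Let $P_0$ be its law when $\theta_i=\phi_i$ for all $i$. By (iii), each feedback mean differs between the two by at most $\rho$ on partisan options and by at most $\rho^2$ on compromises. The transcript contains feedback from at most $5\rho n$ partisan plays. The chain rule gives
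$$\mathrm{KL}(P_0\,\|\,P_v)\le\frac N{2\sigma^2}\big(5\rho n\cdot\rho^2+n\rho^4\big)\le\frac{3Nn\rho^3}{\sigma^2}\le\frac{\Delta^2}{72}.$$
By Pinsker's inequality, the total variation distance is at most $\Delta/12$. Therefore
$$\sum_v\mu(v)R_\alpha(\mathcal I_v)\ge\mathbb E_{P_0}\sum_v\mu(v)Z_v-3\rho n\cdot\frac\Delta{12}-3\rho^2n\ge\frac{\Delta\rho n}2.\qquad∎$$

**Proof of Theorem 2.** *(a)* Choose $V$ with $1+\operatorname{val}(V)>\alpha$ and scale it into $[0,1]^N$. Take
$$\phi_i=e_i,\qquad a_u=-u,\qquad b_i=e_i-\mathbf 1.$$
Conditions (i) and (ii) are immediate. For (iii), $|b_i^\top y|\le(N-1)\|y\|\le N-1=\|b_i\|_2^2$. For (iv), the matrix $I-\mathbf 1\mathbf 1^\top$ has eigenvalues $1$ and $1-N$, so it is invertible.

*(b)* Give each participant a type $(j,s)\in[r-1]\times\{\pm1\}$, using every type at least once. For a participant $i$ of type $(j,s)$ and for $\omega\in\{\pm1\}^{r-1}$, set
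$$\phi_i=se_j+e_r,\qquad b_i=se_j-e_r,\qquad u(\omega)_i=\frac{1-s\omega_j}2,\qquad a_{u(\omega)}=\tfrac12(\omega,-1).$$
Condition (i) is immediate. The product $\phi_i^\top b_{i'}$ is $0$ for equal types and $-1$ or $-2$ otherwise, which gives (ii). For (iii), $\|b_i\|_2^2=2$, $|b_i^\top b_{i'}|\le2$ and $|b_i^\top a_u|\le1$. Condition (iv) holds because both signs occur for every $j$.

The $2^{r-1}$ vectors $u(\omega)$ are pairwise incomparable 0/1 vectors. By (2), their game has value $1-2^{-r+1}>\alpha-1$.

In both cases, Lemma 5 with the largest permitted $\rho$ gives $R_\alpha\ge cn^{2/3}$ for large $n$.

It remains to check the source's conditions. Take $d_h=k_h=r$ and $W^\star=I_r$, with the $\theta_i$ as preference vectors. Features and preferences are bounded uniformly in $\rho$, so (A1) and (A5) hold with zero residuals. The known probe is an exact warm start, giving (A4)(i). The $b_j$ span $\mathbb R^r$ and do not depend on $\rho$, giving (A2) with the convention $\lambda_{r+1}=0$. Finally, the $\phi_i$ span $\mathbb R^r$ and $\|\theta_i-\phi_i\|_2\le\rho$. This gives (A3)(ii) with a fixed constant for large $n$. ∎

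**Proof of Corollary 4.** Theorem 1(a) gives the upper bound for $\alpha\ge\alpha_N$. Theorem 2(a) gives the lower bound for $\alpha<\alpha_N$, after padding the features with zeros and rescaling to meet $S$ and $H$. Rescaling only changes the regret and the effective noise level by constant factors. The other two bounds are standard.

*Upper bound for $\alpha\ge1$.* Put $\zeta=n^{-1/3}$. Play a plan with $w(x)>\zeta$ if one exists, and otherwise minimize the plug-in estimate of $\Phi$. By Fact A, there are at most $2k\ell\beta^2/\zeta^2$ rounds of the first kind, each costing at most $2SH$. In a valid round of the second kind, the estimate is uniformly within $2\zeta$ of $\Phi$, so the regret is at most $4\zeta$. Hence $R_\alpha\le R_1=\tilde O(n^{2/3})$.

*Lower bound for every $\alpha$.* After rescaling, take $S=H=1$. Offer the features $0$ and $\rho e_1$, where $\rho=\sigma/(2\sqrt{Nn})\le1$ for large $n$. Let all $\theta_i$ equal $e_1$ in one instance and $-e_1$ in another. In both, $\Phi^\star=0$ and the wrong option costs $\rho$. The optimal options differ. The KL divergence between the transcripts is at most $2Nn\rho^2/\sigma^2=\frac12$, so their total variation distance is at most $\frac12$. On one of the two instances, $R_\alpha\ge\rho n/4=\Omega(\sqrt n)$. ∎
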